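# Tail Probabilities of Kernel Density Estimator with Global Plug-In Bandwidth: Exact Limits of the Equivalence with the Optimal Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how far into the tails the kernel density estimator with a global plug-in bandwidth behaves like the one with the optimal deterministic bandwidth. Hall and Kang (2001) and Imai and Nishiyama (2022) compare the two in absolute error. We assume a globally smooth density that is positive at the evaluation point, smooth kernels of orders $L$ and $L_p$, and a deterministic pilot bandwidth $b$, which in this abstract has the MSE-optimal rate. First, we find the ratio of the tail probabilities up to a factor $1+o(1)$. For the standardised statistic with $L=2$ and $L_p\ge10$, the ratio tends to one up to $o(n^{1/4})$ standard deviations, and no further unless an explicit constant vanishes. Second, when the pilot kernel has a non-negative Fourier transform, we obtain the moderate and large deviations of the estimator with exact constants. For every pilot kernel, the large deviation exponent of the optimal bandwidth is retained if and only if $L_p\ge4L^2$; otherwise a power of $n$ is lost. Finally, if the Fourier transform takes negative values, the whole estimate collapses towards zero with probability at least $\exp\{-(A_-+o(1))nb^{2L}\}$, for an explicit constant $A_-$.

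## 1 Introduction

Nonparametric estimators depend on tuning parameters. Their theory is usually developed for deterministic values of these parameters, whereas in applications the values are computed from the sample. The kernel density estimator (KDE) of Rosenblatt (1956) and Parzen (1962) is the standard setting in which to examine this gap.

With a deterministic bandwidth, the distribution of KDE is well understood. Hall (1991) gave its Edgeworth expansion. Louani (1998), Gao (2003) and Mokkadem, Pelletier and Worms (2005) established large and moderate deviation principles, and Joutard (2006) obtained sharp large deviations. Mokkadem and Pelletier (2006) used moderate deviations to construct confidence bands.

Less is known when the bandwidth is selected. Hall and Kang (2001) showed that a global plug-in rule leaves the first Edgeworth correction unchanged, for a kernel of order $L=2$ and a pilot kernel of order $L_p=6$. Imai and Nishiyama (2022) treated general orders. For $L_p>8L-1/2$, they obtained the order $n^{-(L+1)/(2L+1)}$ for the distance between the distribution functions under the plug-in and optimal bandwidths.

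These absolute errors exceed the tail probabilities themselves beyond a multiple of $\sqrt{\log n}$ standard deviations. Uniform-in-bandwidth results such as Einmahl and Mason (2005) transfer convergence rates to data-driven bandwidths, but they do not weigh a failure of the selector against a rare deviation of the estimator. We therefore ask how far the equivalence can be strengthened in the tails.

We make three contributions, all under the smoothness conditions of Section 2.

First, for a range of pilot rates that includes the MSE-optimal one, we replace absolute error by relative error. An explicit formula for the ratio of tail probabilities gives the zone in which it tends to one. The zone is exact when four specified constants are non-zero.

Second, we prove a lower bound on the tail probabilities of the plug-in estimator. It is attained, with the same constant in the exponent, when the pilot kernel has a non-negative Fourier transform. With the MSE-optimal pilot rate, the pilot order needed to retain the large deviations of the optimal bandwidth is exactly $4L^2$. The choice $L=2$, $L_p=6$ does not retain them.

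Third, we show that the sign of this Fourier transform matters. Negative values can make the lower tail much heavier, and we find its exponent exactly.

The proofs use the exponential tilting of Cramér (1938) and the inequality of Bousquet (2002). Oscillating perturbations are familiar from lower bounds for integrated squared derivatives (Bickel and Ritov, 1988). The principle that the largest eigenvalue governs the tail of a quadratic form goes back to Zolotarev (1961). We do not rely on any Edgeworth expansion.

Section 2 reviews the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 Review of the Estimator's Properties

### 2.1 Estimator and Its Optimal Bandwidth

At a fixed point $x$, KDE is $\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(X_i-x)/h\}$. A kernel has order $L$ if it integrates to one and its first non-zero moment of positive degree is the $L$-th.

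**Assumption 1.** $X_1,\dots,X_n$ are i.i.d. with density $f$, and $f(x)>0$. The function $f$ and its first $2L+L_p$ derivatives are continuous, bounded and square integrable on $\mathbb R$.

**Assumption 2.** $K$ is even, twice continuously differentiable, supported in $[-1,1]$ and of order $L\ge2$.

In particular $L$ is even. Smoothness is required on the whole line because the selector uses the whole sample. Put
$$q=2L+1,\qquad \kappa_j=\int K^j,\qquad C_L=\frac1{L!}\int y^LK(y)\,dy,\qquad I=\int (f^{(L)})^2=\int f^{(2L)}f .$$
The asymptotically MISE-optimal bandwidth is $h_0=\{\kappa_2/(2LC_L^2In)\}^{1/q}$. We write
$$N=nh_0,\qquad m=\mathbb E\hat f_{h_0}(x),\qquad s^2=\operatorname{Var}\hat f_{h_0}(x),\qquad S_{h_0}=\{\hat f_{h_0}(x)-m\}/s .$$

### 2.2 Plug-In Method

The plug-in rule uses the estimator of Hall and Marron (1987):
$$\hat I=\binom n2^{-1}\sum_{i<j}b^{-q}H^{(2L)}\Big(\frac{X_i-X_j}{b}\Big),\qquad \hat h=\Big(\frac{\kappa_2}{2LC_L^2|\hat I|\,n}\Big)^{1/q}.$$
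The absolute value follows Hall and Kang (2001).

**Assumption 3.** $H$ is an even kernel of order $L_p\ge2$ with $\int|y|^{L_p}|H(y)|\,dy<\infty$. The function $H$ and its first $2L+1$ derivatives are continuous, bounded and integrable.

**Assumption 4.** $b$ is a positive constant times $n^{-\beta}$, where $0<\beta<1/q$.

The MSE-optimal pilot rate is $\beta_0=2/(4L+2L_p+1)$. We consider two normalisations,
$$S_{PI}=\Big(\frac{\hat h}{h_0}\Big)^{1/2}\frac{\hat f_{\hat h}(x)-m}{s},\qquad U_{PI}=\frac{\hat f_{\hat h}(x)-m}{s}.$$
The first is the statistic of Imai and Nishiyama (2022). The second describes the estimator itself. If $\hat I=0$, we set $\hat f_{\hat h}=0$ and $S_{PI}=-\infty$.

Let $\mathcal FH(\omega)=\int e^{i\omega y}H(y)\,dy$, and let $(\cdot)_\pm$ denote positive and negative parts. Define
$$v=nb^{2L},\qquad M_\pm=\sup_\omega\,\omega^{2L}\{\mathcal FH(\omega)\}_\pm,\qquad A_\pm=\frac{I}{2\|f\|_\infty M_\pm}.$$
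We have $0<M_+<\infty$. If $\mathcal FH\ge0$, then $M_-=0$ and $A_-=\infty$.

**Remark 1.** The convolution estimator of Hall and Marron (1987) is $\hat I$ with $H*H$ in place of $H$, so it has $M_-=0$. The Gaussian-based pilot kernel in the simulations of Imai and Nishiyama (2022) also has $M_-=0$. Kernels proportional to $(1-y^2)_+^k$ have $M_->0$.

### 2.3 Review of Previous Studies

For $z\neq0$, the probability $\mathbb P(T/z>1)$ is the upper tail of $T$ when $z>0$ and the lower tail when $z<0$. The results of Hall and Kang (2001) and Imai and Nishiyama (2022) concern the difference between such probabilities for $S_{PI}$ and $S_{h_0}$.

To describe the tails under $h_0$, define
$$\Lambda(\theta)=f(x)\int(e^{\theta K}-1-\theta K),\qquad \Lambda^*(\epsilon)=\sup_\theta\{\theta\epsilon-\Lambda(\theta)\}.$$
The range of $\Lambda'$ contains $(-f(x),\infty)$, and $\Lambda^*(\epsilon)\sim\epsilon^2/\{2f(x)\kappa_2\}$ as $\epsilon\to0$. Suppose that $\epsilon_n$ stays in a compact subset of $(-f(x),\infty)$ and $N\epsilon_n^2\to\infty$. The deviation principles cited in Section 1 give
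$$-\log\mathbb P\big[\{\hat f_{h_0}(x)-m\}/\epsilon_n>1\big]\sim D_n:=N\Lambda^*(\epsilon_n).\tag{2.1}$$
We use (2.1) only as a benchmark.

## 3 Main Results

Section 3.1 compares tail probabilities in relative error, and Section 3.2 compares their logarithms. Section 3.3 specialises both comparisons to $L=2$.

### 3.1 Relative Error and Its Exact Zone

**Assumption 5.** $\beta<2L/q^2$ and $L_p\beta\ge\min\{1/2,\,1-q\beta\}$.

This holds at $\beta=\beta_0$ for all $L,L_p\ge2$. Put $\mathcal L(x)=f^{(2L)}(x)-I$ and
$$w=z\Big\{\frac{f(x)h_0}{\kappa_2n}\Big\}^{1/2},\qquad \tau(z)=-\frac{2\mathcal L(x)w+H^{(2L)}(0)b^{-q}w^2}{qI}.$$
With the constant $B=LC_Lf^{(L)}(x)[nh_0^q/\{f(x)\kappa_2\}]^{1/2}$, define
$$\Gamma_U(z)=Bz-\frac{z^2}2,\qquad \Gamma_S(z)=Bz-\frac{f(x)h_0}{2\kappa_2}z^2-\frac{\kappa_3}{12\{f(x)\kappa_2^3N\}^{1/2}}z^3 .$$
For $|z|\ge1$, these functions are bounded by constant multiples of
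$$\bar\tau(z)=|z|\Big(\frac{h_0}{n}\Big)^{1/2}+\frac{z^2h_0}{nb^q},\qquad \bar\Gamma_U(z)=z^2,\qquad \bar\Gamma_S(z)=|z|+h_0z^2+\frac{|z|^3}{N^{1/2}} .$$

**Theorem 3.1 (Ratio of Tail Probabilities).** *Let Assumptions 1–5 hold, and let $T$ be $S$ or $U$. If $|z_n|\ge1$ and $\bar\Gamma_T(z_n)\bar\tau(z_n)=O(1)$, then*
$$\frac{\mathbb P(T_{PI}/z_n>1)}{\mathbb P(S_{h_0}/z_n>1)}=\exp\{\Gamma_T(z_n)\tau(z_n)\}\{1+o(1)\}.\tag{3.1}$$

The proof is in A.1.

**Remark 2.** The formula has a simple reading. A deviation of $z$ standard deviations places an excess mass $w$ near $x$, which moves $\log\hat h$ by $\tau(z)$. The factor $\Gamma_T(z)$ measures the sensitivity of the log tail probability to $\log h$. The term $-z^2/2$ is absent from $\Gamma_S$ because $\hat h^{1/2}$ offsets the leading change in variance.

Let $\alpha=(2L+2)/q-q\beta$, so that $nb^q/h_0\asymp n^\alpha$, and set
$$r_U=\min\Big\{\frac{L+1}{3q},\frac\alpha4\Big\},\qquad r_S=\min\Big\{\frac14,\frac{L+2}{3q},\frac\alpha3,\frac{\alpha+1/q}4,\frac{\alpha+L/q}5\Big\}.$$

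**Corollary 3.2 (Exact Zone).** *Let Assumptions 1–5 hold.*

*(i) The ratio in (3.1) tends to one whenever $1\le|z_n|=o(n^{r_T})$.*

*(ii) Suppose that $f^{(L)}(x)$, $\mathcal L(x)$, $\kappa_3$ and $H^{(2L)}(0)$ are non-zero. At $z_n=\zeta n^{r_T}$ with $\zeta\ne0$, the ratio tends to $e^{P(\zeta)}$ for a non-zero polynomial $P$. Hence the zone in (i) cannot be enlarged.*

*(iii) If $\beta=\beta_0$ and $L_p>8L-1/2$, then $r_U=(L+1)/(3q)$. Moreover, $r_S=1/4$ for $L=2$ and $r_S=(L+2)/(3q)$ for $L\ge4$.*

### 3.2 Moderate and Large Deviations

Define
$$p_n=\mathbb P\big[\{\hat f_{\hat h}(x)-m\}/\epsilon_n>1\big],\qquad J_n=\min_{\lambda\ge1}\Big\{\frac{D_n}\lambda+A_+v(\lambda^q-1)\Big\}.$$
Explicitly,
$$J_n=\begin{cases}D_n,&D_n\le qA_+v,\\[2pt](q+1)(A_+v)^{1/(q+1)}(D_n/q)^{q/(q+1)}-A_+v,&D_n>qA_+v.\end{cases}\tag{3.2}$$

**Theorem 3.3 (The Effect of the Pilot on the Tails).** *Let Assumptions 1–4 hold. Suppose that $\epsilon_n$ stays in a compact subset of $(-f(x),\infty)$ and $N\epsilon_n^2/\log n\to\infty$.*

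*(i) We have*
$$\{1-o(1)\}\min\{J_n,A_-v\}\le-\log p_n\le\{1+o(1)\}J_n .$$
*In particular, $-\log p_n\sim J_n$ if $\mathcal FH\ge0$.*

*(ii) If $M_->0$, there is a constant $C$ such that*
$$\mathbb P\Big\{\sup_y|\hat f_{\hat h}(y)|\le Cn^{-1/q},\ \ S_{PI}\le-n^{1/2}\Big\}\ge\exp[-\{A_-+o(1)\}v].$$
*If also $\epsilon_n<0$, then $-\log p_n\sim\min\{J_n,A_-v\}$.*

The proof is in A.3.

**Remark 3.** The lower bound on $p_n$ comes from an explicit perturbation of $f$. A small oscillation with wavelength of order $b$ is placed where $f$ is nearly maximal, possibly far from $x$. At cost $A_+v(\lambda^q-1)$ in the exponent, it makes the rule select $h_0/\lambda$. The deviation at $x$ then costs only $D_n/\lambda$. In (ii), an oscillation at a frequency where $\mathcal FH<0$ drives $\hat I$ to zero instead.

**Corollary 3.4 (Sharp Thresholds).** *Let Assumptions 1–4 hold, and fix $\epsilon_n=\epsilon>-f(x)$ with $\epsilon\ne0$.*

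*(i) If $\beta<1/(2Lq)$, then $-\log p_n\sim N\Lambda^*(\epsilon)$, as in (2.1).*

*(ii) If $\beta>1/(2Lq)$, then $-\log p_n=O(n^{1-(1+2L\beta)/(q+1)})=o(N)$. If in addition $\mathcal FH\ge0$, then*
$$-\log p_n\sim(q+1)(A_+v)^{1/(q+1)}\{N\Lambda^*(\epsilon)/q\}^{q/(q+1)} .$$

*(iii) For $\beta=\beta_0$, case (i) holds when $L_p\ge4L^2$, and case (ii) holds otherwise.*

*(iv) If $\beta>1/(2Lq)$ and $\mathcal FH\ge0$, then for fixed $\zeta\ne0$,*
$$-v^{-1}\log\mathbb P\{U_{PI}/(\zeta v^{1/2})>1\}\to\min_{\lambda\ge1}\Big\{\frac{\zeta^2}{2\lambda}+A_+(\lambda^q-1)\Big\}.$$
*The limit equals the Gaussian value $\zeta^2/2$ if and only if $\zeta^2\le2qA_+$.*

### 3.3 Special Case

Take $L=2$ and $\beta=\beta_0$. The table lists exponents of $n$. Its last two rows give the order of $-\log p_n$ for fixed $\epsilon$. The corresponding exponent under $h_0$ is $4/5$.

| $L_p$ | 2 | 4 | 6 | 8 | 10 | $\ge16$ |
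|---|---|---|---|---|---|---|
| Zone $r_S$ | 28/195 | 86/425 | 118/525 | 6/25 | 1/4 | 1/4 |
| Zone $r_U$ | 7/65 | 13/85 | 19/105 | 1/5 | 1/5 | 1/5 |
| Either tail, $M_-=0$ | 19/26 | 77/102 | 97/126 | 39/50 | 137/174 | 4/5 |
| Lower tail, $M_->0$ | 5/13 | 9/17 | 13/21 | 17/25 | 21/29 | 4/5 |

For $L_p\ge10$ and $z_n=\zeta n^{1/4}$, the cubic term of $\Gamma_S$ and the linear term of $\tau$ dominate. Theorem 3.1 then gives
$$\frac{\mathbb P(S_{PI}/z_n>1)}{\mathbb P(S_{h_0}/z_n>1)}\to\exp\Big\{\frac{\kappa_3\,\mathcal L(x)}{30\,\kappa_2^2\,I}\,\zeta^4\Big\}.$$
For the standard normal density at $x=0$, we have $\mathcal L(x)/I=4\sqrt2-1$, so the limit exceeds one for every $K\ge0$. The term that ends the zone is proportional to $z^4/n$. For bounded $z$, it lies below the remainder $o(n^{-4/5})$ of the expansion of Imai and Nishiyama (2022).

## 4 Discussion and Conclusions

The equivalence between the plug-in and optimal bandwidths extends from absolute to relative error over a zone of polynomial width. Outside the degenerate cases excluded in Corollary 3.2, this zone is exact, and raising the pilot order cannot extend it beyond $n^{1/4}$. On the logarithmic scale, a high pilot order does restore the equivalence for the estimator. At the MSE-optimal pilot rate, the order required is quadratic in $L$. Below that order, the lower tail favours pilot kernels with non-negative Fourier transforms, such as convolution kernels.

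Our results assume a deterministic pilot bandwidth and do not cover Studentisation. When $M_->0$, Theorem 3.3 in general gives only bounds for the upper tail. Beyond the zone of Theorem 3.1, our only result for $S_{PI}$ is the bound in Theorem 3.3(ii).

## Appendix A. Proofs of Results

Throughout, $n$ is large, and $C,c$ are positive constants that may change between occurrences. We write $F$ for the distribution of $X_1$, $F_n$ for the empirical distribution, $\|\nu\|$ for the total variation norm, and $G=H^{(2L)}$. The function $g$ and the quadratic forms $Q,Q_\pm,\bar Q$ are defined in Appendix B. Assumption 4 implies that $h_0/b\le n^{-c}$, $nb^q\ge n^c$ and $v\ge n^c$.

### A.1 Proof of Theorem 3.1

We write $z,\tau,\bar\tau,\Gamma,\bar\Gamma$ without subscripts or arguments.

*Step 1: orders of magnitude.* Put $\sigma=n^{-1/2}+(nb^q)^{-1}$. Assumption 5 gives $b^{L_p}\le C\sigma$ and $\sigma\le n^{-c}h_0$. We claim that
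$$z^2\le n^{-c}\min(v,N),\qquad |z|\le\bar\Gamma\le Cz^2,\qquad \bar\tau\le n^{-c},\qquad \bar\Gamma\sigma\le n^{-c}.\tag{A.1}$$

The condition $\bar\Gamma\bar\tau\le C$ gives $z^4\le Cn$. This is immediate for $T=S$, and follows from $|z|^3\le C(n/h_0)^{1/2}$ for $T=U$. Hence $z^2\le n^{-c}N$ and $\bar\Gamma\le Cz^2$.

Since $|z|\le\bar\Gamma$, we also have $|z|^3\le Cnb^q/h_0$. Therefore $z^6/v^3\le Cn^{-1}h_0^{-2}b^{2-2L}\le Ch_0$. The bounds $\bar\tau\le C/|z|$ and $\bar\tau\le z^2\sigma$ give $\bar\tau^3\le C\sigma$.

Finally, $\bar\Gamma\sigma\le C(z^2h_0)(\sigma/h_0)$. If $z^2h_0\ge1$, then $\bar\tau\ge\sigma(z^2h_0)^{1/2}$, so also $\bar\Gamma\sigma\le C(z^2h_0)^{-1/2}$. One of these two bounds is at most $n^{-c}$. This proves (A.1).

*Step 2: tilting.* Let $\gamma=1/2$ for $T=S$ and $\gamma=0$ for $T=U$. Define
$$Y(t)=e^{\gamma t}\{\hat f_{h_0e^t}(x)-m\},\qquad k_t(y)=e^{(\gamma-1)t}K\Big(\frac{y-x}{h_0e^t}\Big),\qquad \hat t=-\frac1q\log\frac{|\hat I|}{I}.$$
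Then $T_{PI}=Y(\hat t)/s$ and $S_{h_0}=Y(0)/s$. For $|t|\le1$, put
$$\ell(\vartheta,t)=N^{-1}\log\mathbb Ee^{N\vartheta Y(t)}=h_0^{-1}\log\int e^{\vartheta k_t}dF-\vartheta e^{\gamma t}m=\sum_{j\ge1}c_j(t)\frac{\vartheta^j}{j!}.$$
The functions $k_t$ and $\partial_tk_t$ are bounded and vanish outside an interval of length $O(h_0)$. Thus $\ell$ and $\partial_t\ell$ are analytic in $\vartheta$ and uniformly bounded on the complex unit disc.

Let $m_j(t)=\int K(y)^jf(x+h_0e^ty)\,dy$. Then
$$c_1=e^{\gamma t}\{m_1(t)-m_1(0)\},\qquad c_2=e^{(2\gamma-1)t}m_2-h_0e^{2\gamma t}m_1^2,\qquad c_3=e^{(3\gamma-2)t}m_3+O(h_0),$$
and the last remainder also has derivative $O(h_0)$. Evenness of $K$ gives $m_j=f(x)\kappa_j+O(h_0^2)$ and $m_j'=O(h_0^2)$. As $K$ has order $L$, $m_1'=LC_Lf^{(L)}(x)h_0^Le^{Lt}+O(h_0^{L+1})$. Consequently
$$\begin{aligned}c_1'&=h_0^L\{LC_Lf^{(L)}(x)+O(|t|+h_0)\},\\ c_2'&=(2\gamma-1)e^{(2\gamma-1)t}f(x)\kappa_2-2\gamma h_0e^{2\gamma t}f(x)^2+O(h_0^2),\\ c_3'&=(3\gamma-2)e^{(3\gamma-2)t}f(x)\kappa_3+O(h_0).\end{aligned}\tag{A.2}$$

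Choose $\theta$ with $\partial_\vartheta\ell(\theta,0)=zs$. Since $c_1(0)=0$, $c_2(0)=Ns^2$ and $|zs|\le n^{-c}$, such a $\theta$ exists, and
$$\theta=z\{Nf(x)\kappa_2\}^{-1/2}\{1+O(n^{-c})\}.$$
Put $\Xi(t)=N\theta\{Y(t)-zs\}$ and $\varphi(t)=\log\mathbb Ee^{\Xi(t)}$. The events in (3.1) are $\{\Xi(\hat t)>0\}$ and $\{\Xi(0)>0\}$.

Define $d\mathbb P_t=e^{\Xi(t)-\varphi(t)}d\mathbb P$. Under $\mathbb P_t$, the observations are i.i.d. with a distribution $F_t$ whose density is proportional to $fe^{\theta k_t}$. We have $\varphi'=N\partial_t\ell(\theta,t)$ and $\mathbb E_t\Xi(t)=N\theta\{\partial_\vartheta\ell(\theta,t)-\partial_\vartheta\ell(\theta,0)\}$. Inserting (A.2), and bounding the terms with $j\ge4$ by Cauchy's estimates, gives for $|t|\le1$
$$\varphi'(t)=\mathbb E_t\Xi'(t)=\Gamma+O\{(|t|+n^{-c})\bar\Gamma\},\qquad \mathbb E_t\Xi(t)=O(\bar\Gamma|t|).\tag{A.3}$$
In particular $\varphi(\tau)-\varphi(0)=\Gamma\tau+o(1)$. For any event $\mathcal A$ and $|t|\le1$,
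$$\mathbb P(\{\Xi(t)>-1\}\cap\mathcal A)\le\exp\{1+\varphi(\tau)+C\bar\Gamma|t-\tau|\}\,\mathbb P_t(\mathcal A).\tag{A.4}$$

*Step 3: deterministic bandwidths.* Let $t\in\{0,\tau\}$. Under $\mathbb P_t$, the variance of $\Xi(t)$ is $N\theta^2\partial_\vartheta^2\ell=z^2\{1+o(1)\}$. Its mean is $o(|z|)$, because $\bar\Gamma\bar\tau/|z|\le C\min(1/|z|,|z|\bar\tau)\le C\bar\tau^{1/2}$.

The summands $k_t(X_i)$ are bounded and have variance of order $h_0$. By the Berry–Esseen theorem, the distribution function of $\Xi(t)$ is therefore within $CN^{-1/2}=o(1/|z|)$ of the normal one with the same mean and variance. For $a_n\to0$, the function $y\mapsto e^{-y}\mathbf 1\{y>a_n\}$ has uniformly bounded variation. Hence
$$\mathbb P\{\Xi(t)>a_n\}=e^{\varphi(t)}\mathbb E_t[e^{-\Xi(t)};\Xi(t)>a_n]\sim\frac{e^{\varphi(t)}}{|z|}\int_0^\infty e^{-y}\phi(y/z)\,dy,\tag{A.5}$$
where $\phi$ is the standard normal density. The integral is bounded away from zero for $|z|\ge1$.

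It remains to prove that $\mathbb P\{\Xi(\hat t)>0\}\sim\mathbb P\{\Xi(\tau)>0\}$. Call an event *negligible* if its probability is $o(e^{\varphi(\tau)}/|z|)$.

*Step 4: the selector under the tilt.* Let $\rho_t$ be the signed measure with density $f(e^{\theta k_t}-1)$. It is supported within $O(h_0)$ of $x$, has norm $O(|w|)$, and has total mass $w_t=w\{e^{\gamma t}+O(n^{-c})\}$. Also $F_t-F=(\rho_t-w_tF)/(1+w_t)$. Since $g$ and $G$ are Lipschitz, Lemma 1 gives
$$\int g\,d(F_t-F)=w\{e^{\gamma t}\mathcal L(x)+O(n^{-c})\},\qquad Q(F_t-F)=b^{-q}w^2\{e^{2\gamma t}G(0)+O(n^{-c})\},$$
and $\bar Q(F_t-F)\le C\bar\tau$.

Let $1\le u\le N$. By Lemma 2, with $\mathbb P_t$-probability at least $1-4e^{-u}$, both $|\int g\,d(F_n-F_t)|$ and $\bar Q(F_n-F_t)$ are at most $C\sigma u$. On this event, (B.1) and (B.2) yield
$$\hat I/I=1-q\tau+O\{\bar\tau|t|+n^{-c}\bar\tau+(\bar\tau\sigma u)^{1/2}+\sigma u\}.$$
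Fix a sufficiently small $c_0\in(0,1)$, so that in particular $\bar\Gamma\sigma\le n^{-4c_0}$. Use (A.1), $\bar\tau\le C/\bar\Gamma$ and $2(\bar\tau\sigma u)^{1/2}\le n^{-c_0}\bar\tau+n^{c_0}\sigma u$. On the same event,
$$|\hat I/I-e^{-q\tau}|\le C\{n^{-c_0}(|t-\tau|+1/\bar\Gamma)+n^{c_0}\sigma u\}.\tag{A.6}$$

*Step 5: replacing $\hat t$ by $\tau$.* Lemma 2 with $\tilde F=F$ and $u=c\min(v,N)$, together with (B.2), shows that $\mathbb P(|\hat t|>1)\le4e^{-c\min(v,N)}$. Jensen's inequality gives $\varphi(0)\ge-Cz^2$. By (A.1), $\{|\hat t|>1\}$ is negligible.

Place a grid of mesh $n^{-2}$ on $[-1,1]$. When $|\hat t|\le1$, let $\hat t^\circ$ be the grid point nearest to $\hat t$. Since $|\Xi'|\le Cn$ on this interval, $|\Xi(\hat t)-\Xi(\hat t^\circ)|\le C/n$. Put $\delta=n^{-c_0/2}$, and call a grid point *near* if $|t-\tau|\le\delta/\bar\Gamma$. Note that $\delta/\bar\Gamma\ge\delta\sigma\gg n^{-2}$.

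Suppose that $t$ is not near, and write $d=|t-\tau|$. Take $u=n^{2c_0}\bar\Gamma d$, which lies in $[n^{c_0},N]$. The right side of (A.6) is then $o(d)$. On $\{\hat t^\circ=t\}$, the left side is at least $|e^{-q\hat t}-e^{-q\tau}|\ge cd$. Therefore $\mathbb P_t(\hat t^\circ=t)\le4\exp(-n^{2c_0}\bar\Gamma d)$. By (A.4) and a sum over the grid, the event that $\Xi(\hat t)>0$ and $\hat t^\circ$ is not near is negligible. Similarly, (A.6) with $t=\tau$ and $u=n^{c_0}$ gives
$$\mathbb P_\tau\{|\hat t-\tau|>\delta/(2\bar\Gamma)\}\le4\exp(-n^{c_0}).\tag{A.7}$$

Now let $t$ be near and $t'\in\{t,\tau\}$. For $r$ between $t$ and $\tau$, we have $|\int\partial_rk_r\,d(F_{t'}-F_r)|\le C|\theta|h_0|r-t'|$. Thus $\mathbb E_{t'}\Xi'(r)=\varphi'(r)+O(z^2|r-t'|)$. Since $|z|\le\bar\Gamma$, the $\mathbb P_{t'}$-mean of $\Xi(t)-\Xi(\tau)$ is $O(\delta)$. Its summands $\theta(k_t-k_\tau)(X_i)$ are bounded by $C\delta$ and have total variance at most $Cz^2|t-\tau|^2\le C\delta^2$. Bernstein's inequality gives
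$$\mathbb P_{t'}\{|\Xi(t)-\Xi(\tau)|>\delta^{1/2}\}\le2\exp(-c\delta^{-1/2}).\tag{A.8}$$

Combine (A.4) and (A.8) with $t'=t$, summing over the near points. Up to a negligible event, $\Xi(\hat t)>0$ then implies $\Xi(\tau)>-2\delta^{1/2}$. Conversely, combine (A.4) at $\tau$ with (A.7) and with (A.8) for $t'=\tau$. Up to a negligible event, $\Xi(\tau)>2\delta^{1/2}$ implies $\Xi(\hat t)>0$. By (A.5), the ratio in (3.1) is asymptotic to $e^{\varphi(\tau)-\varphi(0)}=e^{\Gamma\tau+o(1)}$. ∎

### A.2 Proof of Corollary 3.2

The product $\bar\Gamma_T\bar\tau$ is a sum of terms of the form $C(|z|/n^r)^j$. The exponents $r$ are those listed in $r_T$, together with $(L+1)/(2q)>1/4$ when $T=S$. This proves (i).

For (ii), divide each of $\Gamma_T(\zeta n^{r_T})$ and $\tau(\zeta n^{r_T})$ by the largest power of $n$ among its terms. Each quotient converges to a non-zero polynomial in $\zeta$. The two powers of $n$ have product one, by the definition of $r_T$.

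In (iii), $q\beta_0\le10/41$, so $\alpha-(L+1)/q>1/4$. The second term of $\bar\tau$ is therefore of smaller order than the first for $|z|\le n^{1/4}$, and the exponents involving $\alpha$ do not attain the minima. ∎

### A.3 Proof of Theorem 3.3

Write $\epsilon,D,J$ for $\epsilon_n,D_n,J_n$, and put $J^-=\min\{J,A_-v\}$. The minimiser in the definition of $J$ is $\lambda_n=\max[1,\{D/(qA_+v)\}^{1/(q+1)}]$. It satisfies
$$c\min(D,v)\le\frac D{\lambda_n}\le qA_+v\lambda_n^q,\qquad \frac D{\lambda_n}\le J\le\frac{2D}{\lambda_n},\qquad J\le(q+1)A_+v\lambda_n^q.\tag{A.9}$$
Also $J\le D\le CN$, $D\asymp N\epsilon^2$, $J^-/\log n\to\infty$ and $h_0^L=o(|\epsilon|)$. Fix a small $\eta>0$.

For $h=h_0/\lambda\le Ch_0$ and $|\theta|\le C|\epsilon|$, let $F^{h,\theta}$ have density $Z^{-1}f(y)e^{\theta K((y-x)/h)}$. Here $Z=1+O(|\epsilon|h)$ and $\|F^{h,\theta}-F\|\le C|\epsilon|h$. By (B.1),
$$\bar Q(F^{h,\theta}-F)\le C\epsilon^2h^2b^{-q}\le C\,\frac{h_0}{b}\,\frac{D}{\lambda v}.\tag{A.10}$$

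*Step 1: upper bound on $p_n$.* Apply Lemma 2 with $\tilde F=F$ and $u=(1-2\eta)J^-$. It gives $Q_-(F_n-F)\le(1-2\eta)I+o(1)$, so $\hat I\ge\eta I$ by (B.2), except with probability $4e^{-(1-2\eta)J^-}$. With $u=J$, it gives $\hat I\le(q+3)I\lambda_n^q\le I(2\lambda_n)^q$, except with probability $4e^{-J}$. We may therefore restrict attention to $h_0/\hat h=(\hat I/I)^{1/q}\in[\eta^{1/q},2\lambda_n]$.

Cover this interval by a grid of mesh $n^{-2}$ on the logarithmic scale. Let $\mathcal A_\lambda$ be the event that $h_0/\hat h$ lies in the interval, $\hat I>0$, and $\lambda$ is the nearest grid point. Put $h=h_0/\lambda$. Since $h\ge c/n$, on $\mathcal A_\lambda$ we have $|\hat f_{\hat h}(x)-\hat f_h(x)|\le C/n=o(|\epsilon|)$.

Choose $\theta$ with $\Lambda'(\theta)=\epsilon$. Using $\log(1+y)\le y$,
$$\log\mathbb Ee^{nh\theta\{\hat f_h(x)-m\}}\le nh\big[\Lambda(\theta)\{1+O(h)\}+O(|\theta|h_0^L)\big].$$
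Let $\tilde{\mathbb P}$ denote sampling from $F^{h,\theta}$. A change of measure gives, uniformly over the grid,
$$\mathbb P\big(\mathcal A_\lambda\cap[\{\hat f_{\hat h}(x)-m\}/\epsilon>1]\big)\le e^{-\{1-o(1)\}D/\lambda}\,\tilde{\mathbb P}(\mathcal A_\lambda).\tag{A.11}$$
We claim that the right side is at most $4\exp[-\{1-o(1)\}J/(1+\eta)]$. This is clear if $\lambda\le1+\eta$ or $D/\lambda\ge J$.

In the remaining case, (A.9) gives $\lambda>\lambda_n/2$, and the bound in (A.10) is $o(\lambda^q)$. Put $\lambda'=\lambda/(1+\eta)>1$ and $u=\min\{J,A_+v(\lambda'^q-1)\}$. By Lemma 2 and the triangle inequality, with $\tilde{\mathbb P}$-probability at least $1-4e^{-u}$,
$$Q_+(F_n-F)^{1/2}\le\{I(\lambda'^q-1)\}^{1/2}+o(\lambda^{q/2}),$$
and the linear term in (B.2) is $o(1)$. Then $\hat I\le I\lambda'^q+o(\lambda^q)$, which excludes $\mathcal A_\lambda$. So $\tilde{\mathbb P}(\mathcal A_\lambda)\le4e^{-u}$. The claim follows from $D/\lambda'+A_+v(\lambda'^q-1)\ge J$.

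The grid has $O(n^3)$ points. Summing (A.11) and letting $\eta\downarrow0$ proves $-\log p_n\ge\{1-o(1)\}J^-$.

*Step 2: lower bound on $p_n$.* Take $V$ and $\xi$ from Lemma 3 with the plus sign. Set
$$h=h_0/\lambda_n,\qquad \Lambda'(\theta)=(1+\eta)\epsilon,\qquad a^2=b^{2L}I(\lambda_n^q-1)/M_+ .$$
Then $na^2=2\|f\|_\infty A_+v(\lambda_n^q-1)\le CN$, so $a\to0$. Hence
$$f^*(y)=Z^{-1}f(y)e^{\theta K((y-x)/h)}+a\xi(y)$$
is a density. Denote its distribution by $F^*$ and sampling from it by $\mathbb P^*$.

The Kullback–Leibler divergence of $f^*$ from $f$ is $\mathrm{KL}=\int f\,\Upsilon(f^*/f)$, where $\Upsilon(y)=y\log y-y+1$. We split the integral into three parts.

- The interval $[x-h,x+h]$ contributes $h\Lambda^*\{(1+\eta)\epsilon\}+O(\epsilon^2h^2)$, since $f(x)\int\Upsilon(e^{\theta K})=\theta\Lambda'(\theta)-\Lambda(\theta)$.
- The interval $V$ contributes $\{1+o(1)\}(a^2/2)\int\xi^2/f+o(\epsilon^2h)$.
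- The rest of the line contributes $O(\epsilon^2h^2)$.

On the compact set in question, $\Lambda^*\{(1+\eta)\epsilon\}\le(1+C\eta)\Lambda^*(\epsilon)$. Thus $n\,\mathrm{KL}\le\{1+C\eta+o(1)\}J$.

Decompose $F_n-F=a\xi+(F^{h,\theta}-F)+(F_n-F^*)$. Lemma 3 gives $Q(a\xi)=I(\lambda_n^q-1)\{1+o(1)\}$ and $\bar Q(a\xi)=O(\lambda_n^q)$. By (A.9), (A.10) and Lemma 2, the other two terms have $\bar Q$ of order $o_p(\lambda_n^q)$ under $\mathbb P^*$. The linear term in (B.2) is $o_p(1)$. Therefore $\hat I/(I\lambda_n^q)\to1$, and so $\hat h/h\to1$, in $\mathbb P^*$-probability.

For $|t|\le1$, a change of variables gives
$$\mathbb E^*\hat f_{he^t}(x)-m=(1+\eta)\epsilon+O\{|\epsilon|(|t|+h)+h_0^L\}.$$
Let $R(t)=\hat f_{he^t}(x)-\mathbb E^*\hat f_{he^t}(x)$. Both $R(t)$ and $R'(t)$ have second moment $O\{(nh)^{-1}\}$. Since $nh\epsilon^2\asymp D/\lambda_n\to\infty$,
$$\sup_{|t|\le1}|R(t)|\le|R(0)|+\int_{-1}^1|R'|=o_p(|\epsilon|).$$
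The event defining $p_n$ thus has $\mathbb P^*$-probability $p_n^*\to1$. The data processing inequality gives $p_n^*\log(1/p_n)\le n\,\mathrm{KL}+\log2$. Letting $\eta\downarrow0$ completes the proof of (i).

*Step 3: proof of (ii).* Take $V$ and $\xi$ from Lemma 3 with the minus sign. Consider the densities $f_a=f+a\xi$ for $0\le a\le a_1$, where $a_1^2=(1+\eta)b^{2L}I/M_-$. As in Step 2, $\hat I\to I$ in probability under $f_0$, and $\hat I\to-\eta I$ in probability under $f_{a_1}$.

We couple these samples. Set $X_i(a)=X_i$ if $X_i\notin V$. If $X_i\in V$, define $X_i(a)\in V$ by $\int_{-\infty}^{X_i(a)}f_a=\int_{-\infty}^{X_i}f$. Since $\int\xi=0$, the variable $X_i(a)$ has density $f_a$. Since $f_a$ is bounded below on $V$, $|\partial_aX_i(a)|\le C$.

The resulting statistic $\hat I(a)$ is Lipschitz in $a$ with constant $Cb^{-q-1}\le Cn^2$. With probability at least $1/2$, it changes sign on $[0,a_1]$. In that case $|\hat I(a)|\le n^{-2}$ on a set of values of $a$ of length at least $cn^{-4}$. By Fubini's theorem, there is a deterministic $a\in[0,a_1]$ such that $\mathcal A=\{|\hat I|\le n^{-2}\}$ has probability at least $cn^{-4}$ under $f_a$.

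Let $W$ be the likelihood ratio of $n$ observations from $f_a$ against $f$. Taylor expansion and $\int\xi=0$ give
$$\log\mathbb EW^{1+\eta}\le\{1+o(1)\}\frac{\eta(1+\eta)}2\,na_1^2\int\frac{\xi^2}f\le\eta\{1+C\eta+o(1)\}A_-v .$$
Hölder's inequality gives $(cn^{-4})^{1+\eta}\le\mathbb P(\mathcal A)^\eta\,\mathbb EW^{1+\eta}$. As $v\ge n^c$ and $\eta$ is arbitrary, $\mathbb P(\mathcal A)\ge\exp[-\{A_-+o(1)\}v]$.

On $\mathcal A$ we have $\hat h\ge cn^{1/q}$. Hence $\sup_y|\hat f_{\hat h}(y)|\le Cn^{-1/q}$ and $S_{PI}\le-c(n\hat h)^{1/2}\le-n^{1/2}$. Also $\hat f_{\hat h}(x)-m=-f(x)+o(1)<\epsilon$. If $\epsilon<0$, this gives $p_n\ge\mathbb P(\mathcal A)$, and the last assertion follows from (i). ∎

### A.4 Proof of Corollary 3.4

We have $v/N\asymp n^{1/q-2L\beta}$. For fixed $\epsilon$, if $v/N\to\infty$, then eventually $\min\{J_n,A_-v\}=J_n=D_n$. If $v/N\to0$, the second line of (3.2) applies, and its last term is of smaller order. This proves (i) and (ii).

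The inequality $\beta_0<1/(2Lq)$ is equivalent to $2L_p+1>8L^2$, and equality is impossible by parity. This proves (iii). For (iv), take $\epsilon_n=\zeta v^{1/2}s\to0$, so that $D_n\sim\zeta^2v/2$. ∎

## Appendix B. Lemmas

For a finite signed measure $\nu$, define
$$Q(\nu)=\iint b^{-q}G\Big(\frac{y-y'}b\Big)d\nu(y)\,d\nu(y'),\qquad Q_\pm(\nu)=\frac1{2\pi}\int\omega^{2L}\{\mathcal FH(b\omega)\}_\pm|\mathcal F\nu(\omega)|^2d\omega .$$
Put $\bar Q=Q_++Q_-$ and $g(y)=\int b^{-q}G\{(y-y')/b\}\,dF(y')$. Integrable functions are identified with the measures that have them as densities.

**Lemma 1.** *Under Assumptions 1–4, $Q=Q_+-Q_-$, the maps $Q_\pm^{1/2}$ are seminorms, and*
$$\bar Q(\nu)\le Cb^{-q}\|\nu\|^2,\qquad |Q(\nu+\nu')-Q(\nu)|\le2\{\bar Q(\nu)\bar Q(\nu')\}^{1/2}+\bar Q(\nu').\tag{B.1}$$
*The function $g$ is bounded and Lipschitz uniformly in $n$. We have $\|g-f^{(2L)}\|_\infty=O(b^{L_p})$ and $Q(F)=\int g\,dF=I+O(b^{L_p})$. With a deterministic bound on the remainder,*
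$$\hat I=I+2\int g\,d(F_n-F)+Q(F_n-F)+O\{b^{L_p}+(nb^q)^{-1}\}.\tag{B.2}$$

*Proof.* We have $\mathcal FG(\omega)=\omega^{2L}\mathcal FH(\omega)$. This function is integrable because $G$ and $G'$ are square integrable. Fourier inversion gives $Q=Q_+-Q_-$. The bound $|\mathcal F\nu|\le\|\nu\|$ and the Cauchy–Schwarz inequality give (B.1).

Integration by parts gives $g(y)=\int H(y')f^{(2L)}(y-by')\,dy'$, and Taylor expansion gives the statements about $g$. Finally,
$$\hat I=\frac n{n-1}\Big\{Q(F_n)-\frac{G(0)}{nb^q}\Big\}=Q(F_n)+O\{(nb^q)^{-1}\}.$$
Expanding $Q(F_n)$ about $F$ proves (B.2). ∎

**Lemma 2.** *Let Assumptions 1–4 hold, and suppose that the observations are i.i.d. from a distribution $\tilde F$. Then $\mathbb E\bar Q(F_n-\tilde F)\le C/(nb^q)$. Suppose further that $\|\tilde F-F\|\le C_0h_0$ and $0<u\le C_0N$, for a fixed $C_0$. With probability at least $1-4e^{-u}$,*
$$\Big|\int g\,d(F_n-\tilde F)\Big|\le C\Big(\frac un\Big)^{1/2},\qquad Q_\pm(F_n-\tilde F)^{1/2}\le\frac C{(nb^q)^{1/2}}+\big\{(\|f\|_\infty M_\pm)^{1/2}+o(1)\big\}\Big(\frac{2u}v\Big)^{1/2}.$$
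*The $o(1)$ term is uniform in $\tilde F$ and $u$.*

*Proof.* The moment bound follows from $\mathbb E|\mathcal F(F_n-\tilde F)(\omega)|^2\le1/n$. The bound on the linear term, with failure probability $2e^{-u}$, is Hoeffding's inequality.

For the quadratic terms we use Bousquet (2002, Theorem 2.3). Let $\Omega$ be the supremum of $\int\psi\,d(F_n-\tilde F)$ over a countable class of functions $\psi$ with $\|\psi-\int\psi\,d\tilde F\|_\infty\le\Delta$ and variance at most $\varsigma^2$. That theorem states that, with probability at least $1-e^{-u}$,
$$\Omega\le\mathbb E\Omega+\{2u(\varsigma^2+2\Delta\,\mathbb E\Omega)/n\}^{1/2}+\Delta u/(3n).$$

Put $\varpi(\omega)=\omega^{2L}\{\mathcal FH(b\omega)\}_\pm$. By duality, $Q_\pm(F_n-\tilde F)^{1/2}$ is such a supremum over the functions
$$\psi(y)=\operatorname{Re}\frac1{2\pi}\int\varpi(\omega)^{1/2}k(\omega)e^{i\omega y}d\omega,$$
where $k$ ranges over a countable dense subset of the unit ball of $L^2(d\omega/2\pi)$. The Cauchy–Schwarz inequality gives $\|\psi\|_\infty\le Cb^{-q/2}$. Plancherel's identity gives $\int\psi^2\le M_\pm b^{-2L}$. We may therefore take
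$$\Delta=Cb^{-q/2},\qquad \varsigma^2=\|f\|_\infty M_\pm b^{-2L}+Ch_0b^{-q}=b^{-2L}\{\|f\|_\infty M_\pm+o(1)\}.$$
Moreover, $\mathbb E\Omega\le C(nb^q)^{-1/2}$, so $\Delta\,\mathbb E\Omega\le Cb^{-q}n^{-1/2}=o(b^{-2L})$. Finally, $\Delta u/n=C(u/v)^{1/2}\{u/(nb)\}^{1/2}$, and $u/(nb)\le C_0h_0/b\to0$. Applying the inequality once for each sign proves the lemma. ∎

**Lemma 3.** *Let Assumptions 1–4 hold. Fix $\eta\in(0,1)$ and a sign for which $M_\pm>0$. There is a compact interval $V$, not containing $x$, on which $f\ge(1-\eta)\|f\|_\infty$. There are also uniformly bounded continuous functions $\xi=\xi_n$, vanishing outside $V$, such that*
$$\int\xi=0,\qquad \int\xi^2\to1,\qquad b^{2L}Q(\xi)\to\pm M_\pm,\qquad b^{2L}\bar Q(\xi)=O(1).$$

*Proof.* The interval exists by continuity of $f$. Let $y_0$ be its centre. The function $\mathcal FG$ is continuous and even, and vanishes at zero and at infinity. It therefore equals $\pm M_\pm$ at some $\omega_0>0$.

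Choose a smooth even $\chi$, supported in $V-y_0$, with $\int\chi^2=2$. Set
$$\xi(y)=\chi(y-y_0)\sin\{\omega_0(y-y_0)/b\}.$$
Then $\int\xi=0$ and $|\mathcal F\xi(\omega)|=\frac12|\mathcal F\chi(\omega-\omega_0/b)-\mathcal F\chi(\omega+\omega_0/b)|$. On squaring, the cross term has vanishing $L^1$ norm. Dominated convergence gives
$$\frac1{2\pi}\int\Psi(b\omega)|\mathcal F\xi(\omega)|^2d\omega\to\Psi(\omega_0)$$
for every bounded, continuous, even $\Psi$. Apply this with $\Psi=1$, $\mathcal FG$ and $|\mathcal FG|$. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 736, 5–23.

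Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 33, 1380–1403.

Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators. *Journal of Theoretical Probability*, 16, 401–418.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics*, 22, 215–232.

Hall, P. and Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. *Annals of Statistics*, 29, 1443–1468.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statistics & Probability Letters*, 6, 109–115.

Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.

Joutard, C. (2006). Sharp large deviations in nonparametric estimation. *Journal of Nonparametric Statistics*, 18, 293–306.

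Louani, D. (1998). Large deviations limit theorems for the kernel density estimator. *Scandinavian Journal of Statistics*, 25, 243–253.

Mokkadem, A. and Pelletier, M. (2006). Confidence bands for densities, logarithmic point of view. *ALEA*, 2, 231–266.

Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. *Australian & New Zealand Journal of Statistics*, 47, 489–502.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33, 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27, 832–837.

Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory of Probability and Its Applications*, 6, 201–204.
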